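# The Minimax Query Complexity of Clustered Hypergraph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $HS^2$ theorem of Chien, Zhou and Li states that a $\kappa$-clustered cut set $C$ of a hypergraph can be learned with about $R\log\kappa$ queries, where $R=\min(|C|,|\partial C|)$. We show that no algorithm meets this bound. We construct $3$-clustered instances on which the theorem promises $O(|C|)$ queries although $\Omega(|C|\log n)$ are necessary. We then determine the correct rate, including its leading constant. When $|\partial C|\ge4|C|$, it is $|C|\log_2(\kappa|\partial C|/|C|)\pm O(|C|)$. A new analysis shows that the unmodified $HS^2$ algorithm attains this rate. Pairwise queries attain it too, with no dependence on the number of classes.

## 1 Introduction

When labels are costly, a known similarity structure can tell a learner which ones to request. In graph-based active learning, one way to use that structure is to locate the edges that join different classes.

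Afshani et al. [2] bounded the cost of this search in terms of the size of the cut. Dasarathy, Nowak and Zhu [3] introduced the algorithm $S^2$ and a clusteredness parameter $\kappa$. They showed that each boundary node costs about $\log\kappa$ queries instead of $\log n$, and that this is nearly optimal on graphs. Bressan et al. [4] later combined path bisection with pairwise queries, under a convexity assumption on the classes.

Chien, Zhou and Li [1] extended $S^2$ and clusteredness to hypergraphs. Their main theorem charges about $\log\kappa$ queries per cut *hyperedge*, however large it is. For a pairwise oracle and $k$ classes they multiply the bound by $k$. We know of no later correction or improvement of these clusteredness bounds.

Here we determine the best possible bounds. First, we construct hypergraphs on which every algorithm exceeds the bound of [1] by a factor $\Omega(\log n)$, even with two classes. Hiding cut edges on parallel paths is a standard device for graph lower bounds [3]. Our new ingredient is a small family of large hyperedges that makes every such hidden cut $3$-clustered while revealing nothing about it. Second, we prove a matching upper bound for $HS^2$ itself. Third, we remove the factor $k$ in the pairwise setting. We also find the optimal dependence on the hyperedge size and on the number of components, up to constant factors.

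Section 2 fixes the notation. Sections 3 and 4 treat the pointwise and the pairwise oracle. The longer proofs are in the supplement.

## 2 Problem formulations

The learner knows a hypergraph $G=(V,E)$ with $n$ nodes, but not the labeling $f:V\to[k]$. The *cut set* $C$ consists of the hyperedges on which $f$ is not constant. We assume $C\neq\emptyset$ and put
$$\partial C=\bigcup_{e\in C}e,\qquad R=\min(|C|,|\partial C|).$$
The connected components $V_1,\dots,V_T$ of $G-C$ are called *components*. The *balancedness* is $\beta=\min_{i\le T}|V_i|/n$. For $i\ne j$, the *cut component* $C_{ij}$ consists of the hyperedges meeting both $V_i$ and $V_j$. Let $m$ be the number of nonempty cut components.

The length of a path is its number of hyperedges, and $d$ denotes distance in $G-C$. Logarithms are binary.

**Definition 2.1** (Clusteredness [1]). For $e,e'\in C$, let
$$\Delta(e,e')=\max_{i\ne j:\ e,e'\in C_{ij}}\Big(\max_{u\in e\cap V_i}d(u,e'\cap V_i)+\max_{v\in e\cap V_j}d(v,e'\cap V_j)+1\Big),$$
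with $\Delta(e,e')=\infty$ if no cut component contains both. Let $H_\kappa$ be the digraph on $C$ with an arc $e\to e'$ whenever $\Delta(e,e')\le\kappa$. The cut set is *$\kappa$-clustered* if every nonempty $C_{ij}$ induces a strongly connected subgraph of $H_\kappa$.

A *pointwise* query returns $f(v)$. A *pairwise* query tells whether $f(u)=f(v)$. The goal is to recover $C$ with probability at least $1-\delta$ within a fixed budget.

As in [3], a *witness set* is a set of nodes meeting every component. Put
$$w=\left\lceil\frac{\log(1/(\beta\delta))}{\log(1/(1-\beta))}\right\rceil .$$
We use two standard facts.

* **(W1)** After $w$ uniform draws from $V$, or from the unqueried nodes, a witness set has been seen with probability at least $1-\delta$. Indeed, the failure probability is at most $T(1-\beta)^w$, and $T\le1/\beta$.
* **(W2)** Let $D\subseteq C$. If no two differently labeled nodes of a witness set are connected in $G-D$, then $D=C$. Indeed, a remaining cut hyperedge would connect two such nodes.

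## 3 Query complexity with a pointwise oracle

We recall the algorithm $HS^2$-point of [1]. It keeps the set $L$ of queried nodes and removes every hyperedge containing two differently labeled nodes of $L$. If two differently labeled nodes of $L$ are still connected, it queries a midpoint of a shortest path among all such pairs. Otherwise it queries a random unqueried node.

Theorem 3.5 of [1] asserts that this recovers $C$ with probability $1-\delta$ once the budget exceeds
$$\mathcal Q^*=w+m\lceil\log(n/\kappa)\rceil+R(\lceil\log\kappa\rceil+1).$$
Our main construction rules this out for all algorithms.

**Theorem 3.1.** Let $K\ge2$ and $h,s\ge1$ be integers, and let $q\ge2$ be a power of two. Put
$$N=s\binom{q+1}2,\qquad T=q^2+q+2,\qquad \epsilon=\frac{18K^4\log q}{q}.$$
For each $2\le k\le T$, there is a hypergraph with $n\le2TsKh$ nodes and hyperedges of size at most $2q+2$, and a family of labelings with $k$ classes, such that:

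1. Every labeling has $T$ components, $\beta\ge1/(2T)$, and
$$N\le|C|\le(1+\epsilon)N,\qquad|\partial C|\le(K+1)N+T.$$
2. Every labeling has a $(2h+1)$-clustered cut set.
3. Any randomized algorithm that recovers $C$ with probability at least $1-\delta$ for every labeling in the family needs a budget of at least
$$N\log(Kh)+\log(1-\delta).$$
This holds even if it may use both oracles.

**Corollary 3.2.** Fix $k\ge2$ and $\delta\in(0,1)$. There are arbitrarily large families of $3$-clustered instances with $\mathcal Q^*\le(3+o(1))|C|$ on which every algorithm needs $(1/26-o(1))|C|\log n$ queries.

*Proof.* Let $K$ run through the powers of two, and take $h=1$, $q=K^5$ and $s=q^3$. Then $\epsilon\to0$, $N=\Theta(q^5)$ and $n=O(K^{26})$. Also $w+m\lceil\log n\rceil=O(q^4\log q)=o(N)$. Apply Theorem 3.1. ∎

Given a witness set, plain bisection finds any cut set with $|C|\lceil\log n\rceil$ queries. On these instances, clusteredness therefore saves at most a constant factor. The pairwise bound $k\mathcal Q^*$ of [1, Corollary 4.1] fails on them as well.

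The next theorem supplies the missing term.

**Theorem 3.3.** If $C$ is $\kappa$-clustered, then $HS^2$-point recovers $C$ with probability at least $1-\delta$ within
$$\mathcal Q^\dagger=w+2m\log n+R\Big(\log\frac{\kappa|\partial C|}{R}+5\Big)$$
queries.

To compare the two theorems, fix $k\ge 2$, $\kappa\ge3$ and $\delta\le1/2$. Consider all $\kappa$-clustered instances with $k$ classes, $|C|\le c$, $n\le c^2$ and $\beta\ge\beta_0$. The restriction on $n$ only keeps $m\log n$ of lower order. The *minimax query complexity* of a class of instances is the least budget with which some algorithm succeeds on each of them with probability at least $1-\delta$.

**Corollary 3.4.** Fix an integer $\gamma\ge4$ and a sufficiently small $\beta_0>0$. For all large $c$, the minimax query complexity $\mathcal Q_{\rm opt}$ of the above instances with $|\partial C|\le\gamma c$ satisfies
$$c\,(\log(\kappa\gamma)-4)\ \le\ \mathcal Q_{\rm opt}\ \le\ c\,(\log(\kappa\gamma)+6).$$

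*Proof.* The function $R\log(32\kappa b/R)$ increases in $b$, and in $R$ for $R\le b$. Since $m\le\beta_0^{-2}$, Theorem 3.3 gives the upper bound $c(\log(\kappa\gamma)+5)+O(\log c)$.

For the lower bound take $K=\gamma-2$ and $h=\lfloor(\kappa-1)/2\rfloor$, so that $\kappa\gamma/8\le Kh\le\kappa\gamma$. Fix $q$ so large that $T\ge k$ and $\epsilon\le1/(2\log(\kappa\gamma))$, and let $\beta_0\le1/(2T)$. Take the largest $s$ with $(1+\epsilon)N\le c$. Then $N\ge(1-\epsilon)c-T$. For large $c$ we have $|\partial C|\le\gamma c$ and $n\le c^2$. Theorem 3.1 gives the lower bound $c(\log(\kappa\gamma)-3)-c/2-O(1)$. ∎

Thus $HS^2$-point, which knows neither $\kappa$ nor $\gamma$, is minimax optimal to within ten queries per cut hyperedge.

### 3.1 Comparison with the original analysis

The argument in [1, Lemma 6.2] follows an arc of $H_\kappa$ from a discovered hyperedge of $C_{ij}$ to a remaining one. It needs labeled nodes of both $V_i$ and $V_j$ in the discovered hyperedge. However, a hyperedge of $C_{ij}$ can be removed because of labels in a different pair of components, and then the chain breaks.

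This cannot happen when cut components are disjoint, as they are for graphs or for $T=2$. It already affects $HS^2$-point at $T=3$.

**Proposition 3.5.** Fix $\delta$. For $t\ge4$ there is a $2$-clustered instance with $k=T=3$, $n=\Theta(t^3)$, $|C|=5t+1$ and $\mathcal Q^*=10t+O(\log t)$ with the following property. With probability at least $2/9-o(1)$, $HS^2$-point needs at least $t\lfloor\log t\rfloor$ queries to remove all of $C$.

## 4 Query complexity with a pairwise oracle

### 4.1 General case

The pairwise algorithm of [1] identifies the class of each selected node, at a cost of up to $k$ queries. This can be avoided. Bisection needs only one comparison per step, as in [4]. To choose the path, we keep *blocks* of nodes known to share a label and always compare the two closest blocks.

**Algorithm 1.** Let $L$ consist of $w$ uniformly drawn nodes, each in its own block. While two nodes in different blocks are connected in the current hypergraph, do the following.

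1. Compare such a pair at minimum distance. If the labels agree, merge the two blocks and start the next iteration.
2. Otherwise take a shortest path between the pair. Compare its midpoint with its first node. Keep the second half if they agree, and the first half if not. Repeat until one hyperedge $e$ remains, joining differently labeled nodes $u$ and $v$.
3. Remove $e$. Add each of $u,v$ that is not yet in $L$ as a new block.

Return the removed hyperedges.

**Theorem 4.1.** If $C$ is $\kappa$-clustered, Algorithm 1 recovers $C$ with probability at least $1-\delta$ using at most $\mathcal Q^\dagger+3|C|$ pairwise queries.

Hence Corollary 3.4 holds for the pairwise oracle with $9$ in place of $6$. The two oracles have the same leading term for every $k$.

### 4.2 Few components

The instances of Corollary 3.2 have many components. This is unavoidable.

**Theorem 4.2.** Suppose the learner knows $\kappa$, $w$, and upper bounds $c$ on $|C|$ and $T\le n$ on the number of components. With either oracle, it can recover $C$ with probability at least $1-\delta$ using
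$$O\big(w\log T+T^2\log n+c\log(\kappa T)\big)$$
queries.

We do not claim that this algorithm runs in polynomial time. It uses $O(t)$ queries on the instance of Proposition 3.5, so $HS^2$-point is not optimal when $T$ is bounded.

**Corollary 4.3.** In Corollary 3.4, replace the bound on $|\partial C|$ by a fixed bound $r\ge66$ on the hyperedge size. Then the minimax query complexity is $\Theta(c\log(\kappa r))$. With a fixed bound $T\ge1058$ on the number of components instead, it is $\Theta(c\log(\kappa T))$. The constants are absolute, and both statements hold for either oracle.

*Proof.* The upper bounds follow from $|\partial C|\le r|C|$ and Theorems 3.3, 4.1 and 4.2. For the lower bounds, take the largest power of two $q\ge32$ with $2q+2\le r$, respectively $q^2+q+2\le T$. Put $K=\lfloor q^{1/5}\rfloor$, and choose $h$ and $s$ as in Corollary 3.4. Then $\epsilon=O(1)$, $N=\Omega(c)$ and $\log(Kh)=\Omega(\log(\kappa q))$. ∎

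*Remark.* Our lower bounds also apply to the noisy pairwise oracle of [1], since a learner can simulate the noise. We do not determine the optimal rate in that model. The proof of [1, Theorem 4.2] relies on $\mathcal Q^*$, but our examples do not refute its statement.

## References

[1] I. Chien, H. Zhou and P. Li. $HS^2$: Active learning over hypergraphs. arXiv:1811.11549, 2018. Conference version in AISTATS 2019. Our numbering refers to the arXiv version.

[2] P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour and H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. COCOON 2007.

[3] G. Dasarathy, R. Nowak and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. COLT 2015.

[4] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of clusters in finite metric spaces using oracle queries. COLT 2021.

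[5] R. Nowak. The geometry of generalized binary search. IEEE Transactions on Information Theory, 2011.

## 5 Supplementary material

### 5.1 Proof of Theorem 3.1

#### 5.1.1 The construction

A *bundle* is a two-element subset $\pi$ of $\{0,\dots,q\}$. For each bundle, take two *poles* $a_\pi,z_\pi$ and join them by $s$ internally disjoint paths of $Kh$ edges. These $N$ paths are the *strands*. For $\sigma\in[s]$ and $0\le x\le K$, the *station* $p(\pi,\sigma,x)$ is the node $xh$ edges from $a_\pi$ along strand $\sigma$.

Add two *anchors* $o_1,o_2$. Attach $sKh$ pendant leaves to every pole and anchor.

For each $g\in\{0,\dots,q\}$, give the $q$ bundles containing $g$ distinct codewords in $\{0,1\}^{\log q}$. Let $b_g(\pi,\tau)$ be bit $\tau$ of the codeword of $\pi$. For all $g,\sigma,\tau$ and all sets $S_0,S_1\subseteq\{0,\dots,K\}$ of size one or two, add the hyperedge
$$B(g,\sigma,\tau;S_0,S_1)=\{o_1,o_2\}\cup\{p(\pi,\sigma,x):\ \pi\ni g,\ x\in S_{b_g(\pi,\tau)}\}.$$
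We call these hyperedges *ties*, identify equal ones, and say that $\pi$ *uses* the set $S_{b_g(\pi,\tau)}$.

If $S_0=S_1=S$, the tie does not depend on $\tau$, and we write $B(g,\sigma;S)$. The *root* $B_g=B(g,\sigma;\{0,K\})$ consists of anchors and poles, so it does not depend on $\sigma$ either.

To define a labeling, choose one edge on every strand. Deleting the chosen edges and all ties leaves $T$ connected pieces:
$$A_\pi\ni a_\pi,\qquad Z_\pi\ni z_\pi,\qquad O_1\ni o_1,\qquad O_2\ni o_2.$$
List them in a fixed order in which $A_\pi,Z_\pi$ are consecutive for each $\pi$, as are $O_1,O_2$. Label them cyclically with $1,\dots,k$. Every tie contains both anchors, so $C$ consists exactly of the ties and the chosen edges. The pieces are the components.

#### 5.1.2 Checking the parameters and the lower bound

We have $n=T(1+sKh)+N(Kh-1)\le2TsKh$. Each component has at least $sKh$ nodes, so $\beta\ge1/(2T)$.

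A tie has at most $2q+2$ nodes. Each of $S_0,S_1$ has $\binom{K+2}2\le3K^2$ possible values, so there are at most $9K^4(q+1)s\log q=\epsilon N$ ties. The boundary is covered by the $N(K-1)$ interior stations, the $2N$ ends of chosen edges, and the $T$ poles and anchors. This proves part 1.

The family has $(Kh)^N$ labelings, with distinct cut sets. Each node takes at most two labels over the family, so a query of either type has at most two possible answers. A deterministic algorithm with budget $Q$ therefore has at most $2^Q$ outputs. It succeeds on a uniformly random member of the family with probability at most $2^Q/(Kh)^N$. Averaging over the random bits of a randomized algorithm proves part 3.

#### 5.1.3 Proof of clusteredness

Fix a labeling. For $e,e'\in C$, call $e\to e'$ a *step* if every node of $e$ whose component meets $e'$ is within distance $h$ of $e'$ in $G-C$. A step between two members of one cut component is an arc of $H_{2h+1}$. We use four kinds of steps.

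**(a) Local moves.** Keep $g,\sigma,\tau$ and change one of $S_0,S_1$ in one of these ways:

* *add* an element to a singleton;
* *slide* $\{x\}$ to $\{x\pm1\}$;
* *shrink* $\{x,y\}$, where $x<y$, to $\{x+1,y\}$ or $\{x,y-1\}$.

Adding is a step because the tie only grows. For a slide or a shrink, consider a station that moves. If the chosen edge of its strand is not between the old and the new position, the two positions are within distance $h$ in $G-C$. Otherwise, all nodes of the new tie in this bundle lie on the other side of the chosen edge. The new tie then misses the component of the old station, so nothing is required.

**(b) Widening.** Let $\pi=\{g,g'\}$, and suppose that $p(\pi,\sigma,x)\in A_\pi$ and $p(\pi,\sigma,y)\in Z_\pi$. Then
$$B(g,\sigma;\{x,y\})\to B\big(g',\sigma;\{\max(x-1,0),\min(y+1,K)\}\big)$$
is a step. Indeed, $\pi$ is the only bundle containing both $g$ and $g'$, so the two ties share only the components $O_1,O_2,A_\pi,Z_\pi$. Both stations of $\pi$ move away from the chosen edge, by at most $h$ edges.

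**(c) Roots.** Each $B_g\to B_{g'}$ is a step, since two roots agree on every component that both meet.

**(d) Chosen edges.** Let $e$ be the chosen edge on strand $\sigma$ of $\pi\ni g$, lying between stations $x$ and $x+1$. Then there are steps in both directions between $e$ and $B(g,\sigma;\{x,x+1\})$.

Now fix components $X\ne Y$ with a nonempty cut component $\mathcal C$. A chosen edge of bundle $\pi$ lies in $\mathcal C$ only if $\{X,Y\}=\{A_\pi,Z_\pi\}$, and then the tie in (d) lies in $\mathcal C$ too. By (c) and (d), it suffices to show that every tie
$$e=B(g,\sigma,\tau;S_0,S_1)\in\mathcal C$$
can be reached from a root, and can reach a root, by steps inside $\mathcal C$.

*From a root to $e$.* Start at $B_g=B(g,\sigma,\tau;\{0,K\},\{0,K\})$ and shrink the two sets to $S_0$ and $S_1$. A tie meets $A_\pi$ exactly when its lowest station in $\pi$ lies in $A_\pi$. It meets $Z_\pi$ exactly when its highest station lies in $Z_\pi$. Shrinking therefore never gains a component. Since $e$ meets $X$ and $Y$, so does every earlier tie on this route.

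*From $e$ to a root.* We combine local moves into three operations.

* To *copy* one set onto the other, shrink the other to a singleton, slide it to an element of the first, and add the remaining element if there is one. Bundles using the first set are unaffected.
* A *low reset* of $S$ shrinks it to $\{\min S\}$, slides it to $\{0\}$ and adds $K$. The minimum never increases, so no component $A_\pi$ is lost.
* A *high reset* shrinks $S$ to $\{\max S\}$, slides it to $\{K\}$ and adds $0$. No component $Z_\pi$ is lost.

There are three cases.

1. *$\{X,Y\}=\{A_\pi,Z_\pi\}$.* Copy the set used by $\pi$ onto the other. Then widen repeatedly until a root is reached.
2. *$X$ and $Y$ belong to different bundles $\pi,\pi'$.* Both bundles contain $g$. If they use the same set, copy it onto the other. The tie no longer depends on $\tau$, so we may change $\tau$ to a coordinate where their codewords differ. Thus we may assume that $\pi$ and $\pi'$ use different sets. Reset the set of $\pi$ in the way that keeps $X$, and the set of $\pi'$ in the way that keeps $Y$. This reaches $B_g$.
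3. *$X$ or $Y$ contains an anchor.* Anchors are never lost, so at most one component needs protecting. Reset both sets in the way that keeps it.

In each case every tie on the route meets $X$ and $Y$. This proves part 2. ∎

### 5.2 Proof of Theorem 3.3

We use a packing argument. It is related to the greedy cover of [2], which shortens searches by spreading extra queries over the graph. Here we pack only the boundary, and no extra queries are needed.

**Lemma 5.1.** Let $C$ be $\kappa$-clustered and $J\le R$. For $t\in[J]$, let $L_t\subseteq V$, and let $u_t,v_t$ be differently labeled nodes of a hyperedge $e_t$, with $u_t,v_t\in L_{t'}$ for all $t'>t$. Suppose that $1\le\ell_t\le n$ and
$$\ell_t\le d(L_t,e_t\cap V_i)+d(L_t,e_t\cap V_j)+1,\qquad\text{where }u_t\in V_i,\ v_t\in V_j.\tag{1}$$
Then
$$\sum_{t=1}^J\lceil\log\ell_t\rceil\le2m\log n+R\Big(\log\frac{\kappa|\partial C|}R+5\Big).$$

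*Proof.* Write $b=|\partial C|$ and fix an integer $\rho\ge1$. Call $t$ *long* if $\ell_t>4\rho\kappa+1$. We claim that at most $2m+b/(\rho+1)$ indices are long.

For a long $t$, by (1) and after exchanging $u_t$ and $v_t$ if necessary,
$$d(L_t,e_t\cap V_i)>2\rho\kappa.\tag{2}$$
Call the ordered pair $(i,j)$ the *type* of $t$. By (2), the nodes $u_t$ of long indices are pairwise more than $2\rho\kappa$ apart. Hence the sets
$$U_t=\{x\in\partial C:d(u_t,x)\le\rho\kappa\}$$
are disjoint, and at most $b/(\rho+1)$ of them have more than $\rho$ elements.

Suppose instead that $|U_t|\le\rho$. Let $\Gamma$ be the graph on $\partial C$ that joins nodes at distance at most $\kappa$. All nodes within $\rho$ edges of $u_t$ in $\Gamma$ lie in $U_t$. There are at most $\rho$ of them, so they form the entire connected component of $u_t$ in $\Gamma$.

Along an arc $e\to e'$ of $H_\kappa$ inside $C_{ij}$, every node of $e\cap V_i$ is equal or $\Gamma$-adjacent to a node of $e'\cap V_i$. By strong connectivity, $U_t$ therefore meets $e\cap V_i$ for every $e\in C_{ij}$. Since $u_t\in L_{t'}$ for $t'>t$, inequality (2) shows that no later long index has type $(i,j)$. There are $2m$ types, and the claim follows.

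For $1\le p\le R$, take $\rho=\lfloor b/p\rfloor$. Then fewer than $2m+p$ indices are long. So the $(2m+p)$-th largest $\ell_t$, if it exists, is at most $5\kappa b/p$. Using $R!\ge(R/3)^R$,
$$\sum_t\log\ell_t\le2m\log n+\sum_{p=1}^R\log\frac{5\kappa b}p\le2m\log n+R\log\frac{15\kappa b}R .$$
Rounding up adds at most $R$. ∎

Now consider $HS^2$-point. Let $\ell$ be the least distance in the current hypergraph between differently labeled nodes of $L$. The removal rule ensures $\ell\ge2$. Following [3], split the midpoint queries into *runs*, each ending with the first query that removes a hyperedge.

A midpoint differs in label from one end of its path. Thus a midpoint query that removes nothing reduces $\ell$ to at most $\lceil\ell/2\rceil$. If run $t$ starts with $\ell=\ell_t$, it has at most $\lceil\log\ell_t\rceil$ queries. Its last query labels a new boundary node and removes a new cut hyperedge, so there are at most $R$ runs.

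Let $L_t$ be the set $L$ at the start of run $t$. Let $e_t$ be a hyperedge removed at its end, and let $u_t,v_t\in e_t$ be queried nodes with different labels. At the start of the run, $e_t$ and all uncut hyperedges were present. The right side of (1), if finite, is then the length of a walk through $e_t$ between differently labeled nodes of $L_t$. So (1) holds, and Lemma 5.1 bounds the number of midpoint queries by $\mathcal Q^\dagger-w$.

By (W1), with probability at least $1-\delta$, the set $L$ is a witness set after at most $w$ random queries. By (W2), all of $C$ is then removed before any further random query. ∎

### 5.3 Proof of Proposition 3.5

Let $V_1$ and $V_3$ be stars with $t^3$ leaves, and let $y$ be the center of $V_1$. Let $V_2$ be a tree with a center $a$, to which we attach:

* $t$ short legs of $t$ edges, with tips $x_1,\dots,x_t$;
* one long leg of $3t$ edges, with tip $z$;
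* $t^3$ pendant leaves.

Give $V_i$ the label $i$. For $0\le j\le4t$, let $Y_j$ be the set of leg nodes, counting $a$ as one, at distance $j$ from $z$. Add the hyperedges
$$e_i=\{y,z,x_i\},\qquad F_j=V_3\cup\{y,z\}\cup Y_j.$$
These form $C$. The digraph $H_2$ contains $F_0\to F_{4t}$ and all the cycles
$$e_i\to F_{4t}\to F_{4t-1}\to\dots\to F_0\to e_i.$$
Since $C_{12}=C$ and $C_{13}=C_{23}=\{F_0,\dots,F_{4t}\}$, the cut set is $2$-clustered. Also $m=3$ and $\beta\to1/3$, which gives the stated value of $\mathcal Q^*$.

With probability $2/9-o(1)$, the first two queries are a leaf of $V_1$ and a node of $V_3$, in either order, and the first query in $V_2$ is one of its $t^3$ pendant leaves. On this event the third query is $y$, which removes every $F_j$.

Once $V_2$ has been sampled, a shortest path between different labels has length $t+2$. It goes from $y$ through some $e_i$, along short leg $i$ to $a$, and one edge further. Its midpoint lies on leg $i$ and is not $a$. Each later query of the run bisects the part of that leg between $y$ and the previous query. The run ends when $x_i$ is queried, after at least $\lfloor\log t\rfloor$ queries, and it removes only $e_i$.

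The labeled nodes on that leg can now be reached from $y$ only through $a$. The same description therefore applies to the next run, and to all $t$ runs in turn. ∎

### 5.4 Proof of Theorem 4.1

Only cut hyperedges are removed, and differently labeled nodes of $L$ always lie in different blocks. Correctness follows from (W1) and (W2).

Step 3 adds at most $\min(2|C|,|\partial C|)\le2R$ nodes to $L$ in total. Hence at most $w+2R$ comparisons in step 1 cause a merge. Every other comparison in step 1 leads to a removal, so there are at most $|C|$ of those.

Step 2 costs at most $\lceil\log\ell\rceil$ queries on a path of length $\ell$, so only the iterations with $\ell\ge2$ matter. No interior node of the path is in $L$, since it would lie in a different block from one end and give a closer pair. One of $u,v$ is therefore a boundary node that is new to $L$. Thus there are at most $R$ such iterations.

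In each of them, $\ell$ is at most the least distance between differently labeled nodes of $L$, so (1) holds as before. By Lemma 5.1, the total is at most $\mathcal Q^\dagger+2R+|C|\le\mathcal Q^\dagger+3|C|$. ∎

### 5.5 Proof of Theorem 4.2

Draw a set $W$ of $w$ random nodes. Let $\mathcal H$ be the set of labelings, up to renaming the labels, that satisfy the given bounds and have $W$ as a witness set. By (W1), it contains the true labeling with probability at least $1-\delta$. Assume that it does.

**Counting.** We show that
$$\log|\mathcal H|=O\big(w\log T+T^2\log n+c\log(\kappa T)\big)\tag{3}$$
by encoding each $f\in\mathcal H$. First record the component of each node of $W$ and the label of each component, using $O(w\log T)$ bits.

The decoder keeps a set $D\subseteq C$ and a set of *marked* nodes whose components it knows. Initially $D=\emptyset$ and $W$ is marked. It repeatedly applies the first applicable rule below, making its choices in a fixed order. All paths are in $G-D$.

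1. A path of length at most $\kappa$ joins marked nodes of different components. The code gives the position of a cut hyperedge on it, which is added to $D$.
2. A path of length at most $\kappa$ joins a marked node of $V_i$ to a node $x$ of some $e\in D$, where $e$ has no marked node in $V_i$. If $x\in V_i$, the code *confirms* this and $x$ is marked. Otherwise the code gives the position of a cut hyperedge on the path, which is added to $D$.
3. Some path joins marked nodes of different components. The code gives two consecutive nodes on it that lie in different components, and names those components. Both nodes are marked, and the hyperedge joining them is added to $D$.

When no rule applies, $D=C$ by (W2), and $f$ is determined.

Rule 3 names each pair $\{V_i,V_j\}$ at most once. After the first time, some hyperedge of $C_{ij}$ lies in $D$ and has marked nodes in both $V_i$ and $V_j$. Whenever rules 1 and 2 do not apply, this property passes along every arc $e\to e'$ of $H_\kappa$ inside $C_{ij}$. The failure of rule 1 forces $e'\in D$, and the failure of rule 2 forces both marks. So $C_{ij}\subseteq D$ at every later use of rule 3. This rule therefore costs $O(T^2\log n)$ bits in total.

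There are at most $cT$ confirmations and at most $c$ other rule applications. After padding, their order has at most $\binom{c(T+1)}c\le(3(T+1))^c$ possibilities. The positions in rules 1 and 2 cost at most $c\lceil\log\kappa\rceil$ bits. This proves (3).

**Searching.** We use the halving argument along a path from generalized binary search [5, Lemma 1]. Keep blocks on $W$, and compare connected nodes from different blocks as in step 1 of Algorithm 1.

When two such nodes differ, take a path $x_0,\dots,x_\ell$ between them in the current hypergraph. Among the members of $\mathcal H$ consistent with all answers so far, let $\phi_i$ be the fraction that give $x_i$ and $x_0$ the same label. Since $\phi_0=1$ and $\phi_\ell=0$, some $i$ has $\phi_i\ge1/2>\phi_{i+1}$. Compare both $x_i$ and $x_{i+1}$ with $x_0$.

If $x_i$ agrees and $x_{i+1}$ does not, the hyperedge between them is cut. Remove it and return to comparing blocks. Any other outcome eliminates at least half of the consistent labelings, and we repeat on the same path.

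By (W2), the process ends with exactly $C$ removed. It makes at most $w+3c+2\log|\mathcal H|$ comparisons, each of which can be simulated by two pointwise queries. Together with (3), this proves the theorem. ∎
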